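# Limiting Distributions for Additive Monotone Models under Non-Product Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a full lattice, the least squares estimators (LSEs) of the components of an additive monotone model have independent Gaussian, random-walk or Chernoff limits (Ren, 2026). We extend this theorem to fixed designs that keep only the one-dimensional margins of the lattice and on which the components are stably identifiable. All three regimes are covered, and the errors need only a finite variance. For smooth, strictly increasing components we then determine exactly which of these designs behave like the lattice. Group each covariate into bins of the width of a typical isotonic block. With Gaussian errors, the components have the same local laws as on the lattice, up to centering, if and only if Cramér's $V$ of every pair of binned covariates tends to zero. No design density is assumed, and the criterion can hold for designs that occupy a vanishing fraction of the cells.

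**Keywords:** isotonic regression, additive model, non-product design, oracle property, Chernoff distribution, Cramér's $V$.

## 1 Introduction

Additivity keeps the rates of multivariate regression at their univariate level, and monotonicity removes the need for smoothing parameters. The additive monotone model combines the two:
$$
Y_i=\mu^*+f_1^*(x_{i,1})+\cdots+f_d^*(x_{i,d})+\varepsilon_i,\qquad i=1,\dots,n .
$$
Here $d\ge2$ is fixed and the points $X_i=(x_{i,1},\dots,x_{i,d})\in[0,1]^d$ are deterministic. The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Each $f_j^*$ is a fixed nondecreasing function $f_j:[0,1]\to\mathbb R$ minus its average over the design. The LSEs $(\hat\mu,\hat f_1,\dots,\hat f_d)$ minimize
$$
\sum_{i=1}^n\Big(Y_i-\mu-\sum_{j=1}^d g_j(x_{i,j})\Big)^2
$$
over $\mu\in\mathbb R$ and nondecreasing $g_j$ with design average zero. We ask for which designs the $\hat f_j$ behave like $d$ independent univariate isotonic regressions.

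### 1.1 Related work

The model is due to Bacchetti (1989). Guntuboyina and Sen (2018, Lemma 3.1) showed that on a Cartesian product design $\hat f_j$ equals the oracle estimator, which knows the other components. From this identity Ren (2026) derived the joint limit on a lattice with $n^{\beta_j}$ levels in coordinate $j$. The limits are independent, and they are Gaussian, of random-walk type or of Chernoff type according as $\beta_j$ is below, at or above $1/3$. Ren leaves non-product fixed designs as an open problem. A univariate version of the trichotomy appears in Tang, Banerjee and Kosorok (2012).

For i.i.d. covariates, Mammen and Yu (2007) state an oracle property with error $o_p(n^{-1/3})$. They assume a density bounded above and below, Hölder pairwise densities and subexponential errors. Ren (2026) notes that a boundedness step in their argument lacks a complete proof, and we do not use their result. In the linear two-way layout, Jochmans and Weidner (2019) relate the accuracy of least squares to the spectral gap and the degrees of the design graph. Our conditions play similar roles in a nonlinear problem.

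### 1.2 Our contributions

Theorem 2.1 gives the joint limit at a prescribed point for non-product designs, in all three regimes. Its design conditions hold trivially on the lattice, so it contains Ren's theorem with no added assumption.

Theorems 3.1 and 3.2 give a necessary and sufficient condition. If Cramér's $V$ tends to zero, however slowly, and the components have comparable rates, then the joint limit holds at all but a vanishing fraction of the design points. If it does not, then under Gaussian errors local averages of some component have larger variance than on the lattice, to first order. We know of no earlier necessary condition on the design for this estimator.

Sections 2 and 3 state the results, Section 4 gives examples and Section 5 discusses what remains open. The proofs are in Appendices A and B, with technical lemmas in Appendix C.

### 1.3 Notation

On $\mathbb R^n$ we use $\langle v,v'\rangle=n^{-1}\sum_iv_iv_i'$ and its norm $\|\cdot\|$. A function of coordinate $j$ is identified with its vector of values on the design. A set of values of that coordinate is identified with the corresponding set $S$ of observations, whose *mass* is $p(S)=|S|/n$.

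The orthogonal projections onto the constants and onto the functions of coordinate $j$ are $P_0$ and $P_j$. A vector $v$ is *centered* if $P_0v=0$. The projection onto the nondecreasing functions of coordinate $j$ is $\mathrm{Iso}_j$. The *blocks* of such a function are its maximal sets of constancy.

Constants $c,C>0$ do not depend on $n$ or on the parameters $K,M,R$ introduced below. Inequalities are asserted for large $n$.

## 2 Limiting distributions under balanced designs

**Assumption 1.** Coordinate $j$ takes each *level* in $\mathcal X_j=\{1/n_j,2/n_j,\dots,1\}$ exactly $n/n_j$ times. Moreover $n_j\to\infty$ and $n_j/n^{1/3}\to\tau_j\in[0,\infty]$.

**Assumption 2.** There is a $\kappa>0$, independent of $n$, such that $\|\sum_jv_j\|^2\ge\kappa\sum_j\|v_j\|^2$ whenever each $v_j$ is a centered function of coordinate $j$.

Assumption 1 does not restrict how the coordinates are matched, and lattice points may be omitted or repeated. Assumption 2 says that the components are stably identifiable. It makes $\hat f_j$ unique on $\mathcal X_j$ and a $\kappa^{-1/2}$-Lipschitz function of $Y$.

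With $\bar\varepsilon$ the mean of the errors, define
$$
u_j=\mathrm{Iso}_j(f_j^*+\varepsilon)-f_j^*,\qquad \hat f_j^{or}=f_j^*+u_j-\bar\varepsilon .
$$
The law of the oracle estimator $\hat f_j^{or}$ depends on the design only through $n$ and $n_j$. It is the law of the LSE on a full lattice.

Put $N_j=n_j$ if $\tau_j<\infty$ and $N_j=\lfloor n^{1/3}\rfloor$ if $\tau_j=\infty$. The rate of component $j$ is
$$
w_j=(N_j/n)^{1/2}.
$$
Let $W$ be a standard two-sided Brownian motion. For $\alpha>0$ set
$$
\mathbb G_\alpha=\min_{r\in\mathbb Z_{\ge0}}\max_{\ell\in\mathbb Z_{\ge1}}\Big\{\frac{\sigma W(r)-\sigma W(-\ell)}{r+\ell}+\frac{\alpha(r-\ell+1)}2\Big\},
$$
$$
\mathbb D_{\tau,\alpha}=\begin{cases}\sigma W(1),&\tau=0,\\ \mathbb G_{\alpha\tau^{-3/2}},&0<\tau<\infty,\\ (4\sigma^2\alpha)^{1/3}\arg\min_s\{W(s)+s^2\},&\tau=\infty.\end{cases}
$$

For $j\ne k$ and $x\in\mathcal X_j$, the conditional density of coordinate $k$ with respect to the uniform law on $\mathcal X_k$ is $\pi_{k|x}(y)=n_jn_k\,p\{i:x_{i,j}=x,\ x_{i,k}=y\}$. Define
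$$
\psi_j^2=\max_{k\ne j}\max_{x\in\mathcal X_j}\|\pi_{k|x}-1\|^2,\qquad
\phi^2=\max_{j\ne k}\frac1{n_j}\sum_{x\in\mathcal X_j}\|\pi_{k|x}-1\|^2,\qquad
\Gamma_n=n\sum_k\|\mathbb Eu_k\|^2 .
$$

**Theorem 2.1.** Let Assumptions 1 and 2 hold and fix $x_0\in(0,1)^d$. Suppose that each $f_j$ has a derivative $\alpha_j>0$ at $x_{0,j}$ and that
$$
\psi_j^2\,(1+\phi^2+\Gamma_n)=o(N_j),\qquad j=1,\dots,d. \tag{2.1}
$$
Then, at the levels $z_j=\lceil n_jx_{0,j}\rceil/n_j$,
$$
\Big(w_j^{-1}\{\hat f_j(z_j)-f_j^*(z_j)\}\Big)_{j\le d}\rightsquigarrow(D_1,\dots,D_d), \tag{2.2}
$$
where the $D_j$ are independent and $D_j\overset d=\mathbb D_{\tau_j,\alpha_j}$.

On a full lattice $\kappa=1$ and $\psi_j=0$, and we recover the theorem of Ren (2026). The term $\Gamma_n$ involves only univariate problems. We bound it with and without the following condition.

**Assumption 3.** Each $f_j$ is continuously differentiable on $[0,1]$, with $f_j'>0$.

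**Proposition 2.2.** Let Assumption 1 hold.

1. For arbitrary nondecreasing components, $\Gamma_n=o(n^{1/3})$.
2. Under Assumption 3, $\Gamma_n=o(\max_kN_k)$.
3. If in addition each $f_k'$ is $s$-Hölder with $0<s\le1$, then $\Gamma_n=O(\log n+n^{(1-2s)/3})$.

Since $\phi\le\max_j\psi_j$, this gives the following.

**Corollary 2.3.** If $\max_j\psi_j=O(1)$, then (2.1) holds in each of these cases:

- every $\tau_j$ is positive, with no further condition on the components;
- Assumption 3 holds and the $n_j$ are of the same order;
- Assumption 3 holds, the $f_j'$ are $1/2$-Hölder, and $n_j/\log n\to\infty$ for all $j$.

## 3 A necessary and sufficient condition on the design

The *bins* of coordinate $j$ are the sets $\mathcal X_j\cap((a-1)/N_j,a/N_j]$, $a=1,\dots,N_j$. Each has mass between $1/(2N_j)$ and $2/N_j$. For $j\ne k$, let $p_{ab}$ be the mass of the observations lying in bin $a$ of coordinate $j$ and bin $b$ of coordinate $k$. Write $p_{a\cdot}$ and $p_{\cdot b}$ for the margins. Cramér's $V$ of this table (Cramér, 1946) is given by
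$$
V_{jk}^2=\frac1{\min(N_j,N_k)-1}\Big(\sum_{a,b}\frac{p_{ab}^2}{p_{a\cdot}\,p_{\cdot b}}-1\Big)\in[0,1].
$$
Put $V_n=\max_{j\ne k}V_{jk}$. We call the rates *comparable* if the $w_j$ are of the same order. This holds when all $\tau_j>0$, and also when the $n_j$ are of the same order.

**Theorem 3.1.** Let Assumptions 1–3 hold and suppose $V_n\to0$. Then
$$
\sum_j\mathbb E\|\hat f_j-\hat f_j^{or}\|^2=o(\max_jw_j^2). \tag{3.1}
$$
If the rates are comparable, there are sets $\mathcal G_n\subset\{1,\dots,n\}$ with $|\mathcal G_n|/n\to1$ and the following property. Along any subsequence with $i_n\in\mathcal G_n$ and $X_{i_n}\to x$, the limit (2.2) holds with $z=X_{i_n}$ and $\alpha_j=f_j'(x_j)$.

For the converse we compare the estimators on windows of $K$ consecutive bins,
$$
I_{j,a}^K=\mathcal X_j\cap(a/N_j,(a+K)/N_j],\qquad a\in\mathbb Z .
$$
A function of size $w_j$ on such a window has norm of order $n^{-1/2}$, so $\sqrt n$ is the local normalization. For random vectors in $\mathbb R^n$, let $d_{BL}(U,U')$ be the supremum of $|\mathbb EF(U)-\mathbb EF(U')|$ over all $F$ that are bounded by one and 1-Lipschitz for $\|\cdot\|$.

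**Theorem 3.2.** Let Assumptions 1–3 hold and let the errors be Gaussian. The following are equivalent.

**(a)** $V_n\to0$.

**(b)** For each $j$ there are deterministic functions $c_j=c_{j,n}$ on $\mathcal X_j$ with $\mathbb E\|\hat f_j-c_j-\hat f_j^{or}\|^2=o(w_j^2)$.

**(c)** For each $j$ there are deterministic functions $c_j=c_{j,n}$ on $\mathcal X_j$ such that, for every fixed $K$,
$$
\frac1{N_j}\sum_{a\in\mathbb Z}d_{BL}\Big(\sqrt n\,(\hat f_j-c_j)\mathbf 1_{I^K_{j,a}},\ \sqrt n\,\hat f_j^{or}\mathbf 1_{I^K_{j,a}}\Big)\to0 .
$$

If the rates are comparable, the equivalence also holds with $c_j=0$.

Statement (c) involves only the marginal local law of each component. Thus, when $V_n\not\to0$, the local limit theory of the lattice fails for some component, however that component is centered.

## 4 Examples

### 4.1 Unequal replication

Observe each point of a lattice between $1$ and $L$ times, for a fixed $L$, in any pattern that satisfies Assumption 1. The design measure lies between $1/L$ and $L$ times the uniform measure. Hence we may take $\kappa=1/L$, we have $\psi_j\le L$, and Corollary 2.3 applies. The pattern needs no smoothness and need not converge.

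### 4.2 Sparse designs

Let $d=2$, let $N$ be a power of 2, and let $q$ be a power of 4 with $4\le q\le N$. By Marcus, Spielman and Srivastava (2015, Theorem 1.1), there is a sum $A$ of $q$ permutation matrices of order $N$ whose second singular value is at most $2\sqrt{q-1}$.

Give each coordinate $N$ bins of $N/\sqrt q$ levels, and observe the product of bins $a$ and $b$ exactly $A_{ab}$ times. Then $n=N^3$ and $\tau_1=\tau_2=\infty$. Assumption 2 holds with $\kappa=1-\sqrt3/2$, and
$$
\frac{N/q-1}{N-1}\le V_n^2=\frac{q^{-2}\sum_{a,b}A_{ab}^2-1}{N-1}\le\frac4q .
$$
So $V_n\to0$ if and only if $q\to\infty$. Under Assumption 3, independent Chernoff limits therefore hold at most design points even for $q\asymp\log\log n$. In that case only a fraction $O(n^{-1/3}\log\log n)$ of the cells contain data.

### 4.3 Extra mass on the diagonal

Let $d=2$ and $n_1=n_2=m$, with Gaussian errors and under Assumption 3. Spread a fixed fraction $\rho\in(0,1)$ of the observations evenly over the diagonal and the rest evenly over the lattice. Then $\kappa=1-\rho$ and $V_n=\rho$. By Theorem 3.2, statement (c) fails in all three regimes, however small $\rho$ is.

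For $m=n^\beta$ with $\beta<1/3$ the failure is explicit. The unconstrained additive fit has uniform error $O_p(w_1\sqrt{\log m})=o_p(1/m)$, so it equals the LSE with probability tending to one. At a diagonal point, its normalized errors have limiting variances $\sigma^2/(1-\rho^2)$ and correlation $-\rho$.

## 5 Discussion

Among balanced and stably identifiable designs, lattice behavior is decided by one statistic that can be computed from the design alone. Several questions remain.

First, we have not treated unequal margins, and Assumption 2 excludes unreplicated designs such as Latin hypercubes. Second, necessity is proved for Gaussian errors and for local paths. We do not know whether the one-point limit (2.2) alone forces $V_n\to0$, and we do not claim that (2.1) is necessary. Third, when the rates are not comparable, Theorem 3.2 leaves the centering of the coarser components unspecified. Theorem 2.1 gives conditions under which none is needed at a given point.

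## Appendix A. Proof of Theorem 2.1 and Proposition 2.2

### A.1 Comparison with the oracle

Put $h_j=\hat f_j-\hat f_j^{or}$ and $e_j=\hat f_j-f_j^*=u_j-\bar\varepsilon+h_j$. Both are centered. Moving $\hat f_j$ in the direction $-h_j$ preserves monotonicity, and so does moving $f_j^*+u_j$ in the direction $h_j$. The optimality conditions of the two least squares problems give
$$
\Big\langle\sum_ke_k,h_j\Big\rangle\le\langle\varepsilon,h_j\rangle\le\langle u_j,h_j\rangle . \tag{A.1}
$$
Summing over $j$ and using Assumption 2,
$$
\kappa\sum_j\|h_j\|^2\le\Big\|\sum_jh_j\Big\|^2\le-\sum_{j\ne k}\langle u_k,h_j\rangle . \tag{A.2}
$$

### A.2 Local limits under a small perturbation

For $z\in\prod_j\mathcal X_j$ define the overlap
$$
O_{jk}(z,K)=\sqrt{N_jN_k}\;p\{i:|x_{i,j}-z_j|\le K/N_j,\ |x_{i,k}-z_k|\le K/N_k\}.
$$

**Proposition A.1.** Let Assumption 1 hold, and allow $z$ and the $f_j$ to depend on $n$. Suppose that for every $j$:

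1. $N_j\min(z_j,1-z_j)\to\infty$;
2. $\{f_j(y)-f_j(z_j)\}/(y-z_j)\to\alpha_j>0$ for all sequences of levels $y\ne z_j$ with $y-z_j\to0$;
3. $\nu_j$ is a random function on $\mathcal X_j$ with $\max_x\mathbb E|\nu_j(x)|=o(w_j)$;
4. $O_{jk}(z,K)\to0$ for all $k\ne j$ and all fixed $K$.

Then (2.2) holds with $\mathrm{Iso}_j(f_j^*+\varepsilon+\nu_j)$ in place of $\hat f_j$. For a single coordinate, conditions 1–3 suffice.

*Proof.* We use the switching argument of Groeneboom (1985), in the form employed by Ren (2026). Fix a coordinate, drop its index, and write $m=n_j$, $z=l/m$ and $\delta=N/m$. Let $y_1,\dots,y_m$ be the level means of $f^*+\varepsilon+\nu$. For $t\in\mathbb R$ put
$$
S(v)=\sum_{i\le v}\{y_i-f^*(z)-tw\},\qquad G_n(s)=\frac\delta w\{S(l+s/\delta)-S(l)\},
$$
where $s\in\delta\{-l,\dots,m-l\}$. By the min–max formula, the fit at $z$ is at most $f^*(z)+tw$ if and only if
$$
\min_{s\ge0}G_n(s)\le\min_{s<0}G_n(s). \tag{A.3}
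$$

Write $G_n(s)=Z_n(s)+A_n(s)+E_n(s)-ts$, where the first three terms come from $\varepsilon$, $f^*$ and $\nu$. The term $Z_n(s)$ is $\pm w$ times a partial sum of $|s|/w^2$ errors. By condition 2, uniformly for bounded $s$,
$$
A_n(s)=\frac{(\alpha+o(1))\,s(s+\delta)}{2Nw}.
$$
Condition 2 and monotonicity bound all difference quotients at $z$ from below. Since $Nw\le C$, it follows that $A_n(s)\ge cs(s+\delta)$ for all $s$. By condition 3, $\mathbb E\max_{|s|\le K}|E_n(s)|\le K\,o(1)$ uniformly in $K$.

For large $K$ we have $A_n(s)-ts\ge cK^2$ on $K<|s|\le2K$. Apply Kolmogorov's inequality to $Z_n$ and Markov's inequality to $E_n$, and sum over dyadic shells. This gives
$$
\mathbb P\Big\{\min_{|s|>K}G_n(s)\le K\Big\}\le C/K .
$$
Since $G_n(0)=0$ and $G_n(-\delta)=O_p(1)$, both minima in (A.3) are attained at $|s|=O_p(1)$. The same holds for the limiting processes below.

On $[-K,K]$, the covariances between the processes $Z_n$ of coordinates $j$ and $k$ are bounded in absolute value by $\sigma^2O_{jk}(z,K)\to0$. The Lindeberg theorem, with Donsker's theorem for tightness when $\tau=\infty$, shows that these processes converge jointly to independent copies of $\sigma W$, restricted to $\mathbb Z$ when $\tau<\infty$. It remains to identify the limit of (A.3).

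- If $\tau=\infty$, then $\delta\to0$ and $Nw\to1$. The limit process is $\sigma W(s)+\alpha s^2/2-ts$. Its minimizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6) and nonzero. By Brownian scaling and translation, it is positive with probability $\mathbb P(\mathbb D_{\infty,\alpha}\le t)$.
- If $0<\tau<\infty$, then $\delta=1$ and $Nw\to\tau^{3/2}$. The limit process is $\sigma W(s)+\alpha\tau^{-3/2}s(s+1)/2-ts$ on $\mathbb Z$, and the limit event is $\{\mathbb G_{\alpha\tau^{-3/2}}\le t\}$.
- If $\tau=0$, then $\delta=1$ and $A_n(s)\to\infty$ for $s\notin\{-1,0\}$. The limit event is $\{-\sigma W(-1)\le t\}$.

In each case the two limiting minima tie with probability zero. The continuous mapping theorem now gives convergence of the joint distribution function to the product of the marginals. ∎

Condition 2 holds at $z_j=\lceil n_jx\rceil/n_j$ whenever $f_j$ has derivative $\alpha_j>0$ at $x$, because $|z_j-x|\le|y-z_j|$ for every level $y\ne z_j$.

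### A.3 Proof of Theorem 2.1

The value of $(P_j-P_0)u_k$ at level $x$ is $\langle\pi_{k|x}-1,u_k\rangle$. By Lemma C.2,
$$
\mathbb E\|(P_j-P_0)u_k\|^2\le\|\mathbb Eu_k\|^2+C\phi^2/n .
$$
In (A.2) we may replace $u_k$ by $(P_j-P_0)u_k$. The Cauchy–Schwarz inequality then gives
$$
\sum_j\mathbb E\|h_j\|^2\le C(\phi^2+\Gamma_n)/n . \tag{A.4}
$$

Optimality in the $j$th component alone gives $\hat f_j=\mathrm{Iso}_j(f_j^*+\varepsilon+\nu_j)$, where
$$
\nu_j(x)=-\bar\varepsilon-\sum_{k\ne j}\big\langle\pi_{k|x}-1,\ (u_k-\mathbb Eu_k)+\mathbb Eu_k+h_k\big\rangle .
$$
By Lemma C.2, (A.4) and (2.1),
$$
\max_x\mathbb E\nu_j(x)^2\le\frac Cn\{1+\psi_j^2(1+\phi^2+\Gamma_n)\}=o(w_j^2).
$$

The two strips that define $O_{jk}(z,K)$ have masses at most $CK/N_j$ and $CK/N_k$. Condition on coordinate $j$ and apply Cauchy–Schwarz with $\|\pi_{k|x}\|^2\le1+\psi_j^2$. This gives
$$
O_{jk}(z,K)\le CK^{3/2}\{(1+\psi_j^2)/N_j\}^{1/2}\to0 .
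$$
Proposition A.1 completes the proof. ∎

### A.4 Proof of Proposition 2.2

Parts 2 and 3 follow from Lemma C.3. For part 1, fix a coordinate and use the notation of Appendix C. With $l(x)=\lceil mx\rceil$ we have $\|\mathbb Eu\|^2=\int_0^1\{\mathbb Eu(l(x))\}^2dx$.

Let $L(x)=1+\sup_{y\ne x}|f(y)-f(x)|/|y-x|$. The weak-type maximal inequality for the measure $df$ gives $\mathrm{Leb}\{L>t\}\le C/t$, so $L^{2/3}$ is integrable. Difference quotients between $l(x)/m$ and other levels are at most $3L(x)$. Lemma C.1 with $\lambda=(nL(x)^2)^{-1/3}$ therefore gives
$$
n^{2/3}\,\mathbb Eu(l(x))^2\le CL(x)^{2/3}+Cn^{-1/3}/\Delta_{l(x)} . \tag{A.5}
$$
The last term has integral $O(n^{-1/3}\log n)$. By dominated convergence, it suffices to prove $n^{1/3}\mathbb Eu(l(x))\to0$ at each $x\in(0,1)$ where $f$ is differentiable.

If $f'(x)=0$, Lemma C.1 with $\lambda=Kn^{-1/3}$ gives $\limsup n^{2/3}\mathbb Eu(l(x))^2\le C/K$ for every $K$.

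If $f'(x)>0$, Proposition A.1 gives $u(l(x))/w\rightsquigarrow\mathbb D_{\tau,f'(x)}$. Reversing the order of the levels and the sign of the data shows that $-u(l(x))/w$ has the same limit. The limit is therefore symmetric. As $n^{1/3}w$ converges, $n^{1/3}u(l(x))$ also has a symmetric limit. It is bounded in $L^2$ by (A.5), so its mean tends to zero. ∎

## Appendix B. Proof of Theorems 3.1 and 3.2

Let $\bar w=\max_jw_j$, and let $Q_j$ denote averaging over the bins of coordinate $j$. Then
$$
\operatorname{tr}(Q_jQ_k)=1+V_{jk}^2\{\min(N_j,N_k)-1\},\qquad
\tfrac14\operatorname{tr}(Q_jQ_k)\le N_jN_k\sum_{a,b}p_{ab}^2\le4\operatorname{tr}(Q_jQ_k). \tag{B.1}
$$
Whatever the value of $V_n$, (A.2) and Lemma C.1 give
$$
\mathbb E\big(\|u_j\|^2+\|h_j\|^2+\|e_j\|^2\big)\le C\bar w^2\le Cn^{-2/3}. \tag{B.2}
$$

### B.1 Proof of Theorem 3.1

Fix an integer $M$. If $\tau_j=\infty$, let $Q_j'$ denote averaging over the cells $((a-1)/(MN_j),a/(MN_j)]$, and let $\partial_j$ be the union of the first and last bins. If $\tau_j<\infty$, let $Q_j'=P_j$ and $\partial_j=\emptyset$. Each cell has at least $1/(4M)$ of the mass of its bin, so
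$$
\operatorname{tr}(Q_j'Q_k')\le16M^2\operatorname{tr}(Q_jQ_k)=o(n\bar w^2).
$$
Expand in an orthonormal basis of the range of $Q_j'$ and apply Lemmas C.2 and C.3. This gives
$$
\mathbb E\|Q_j'Q_k'u_k\|^2\le\|\mathbb Eu_k\|^2+C\operatorname{tr}(Q_j'Q_k')/n=o(\bar w^2).
$$

By Lemma C.1, $\mathbb E\|u_k\mathbf 1_{\partial_j}\|^2=o(\bar w^2)$ for all $j$ and $k$. Together with Lemma C.4 and (B.2), this yields
$$
\mathbb E\|u_k-Q_k'u_k\|^2\le C\bar w^2/M+o(\bar w^2),\qquad
\mathbb E\|(h_j-Q_j'h_j)\mathbf 1_{\partial_j^c}\|^2\le C\bar w^2/M .
$$
For the second bound, Lemma C.4 is applied to both $\hat f_j$ and $\hat f_j^{or}$. The first bound and the preceding display give $\mathbb E\|Q_j'u_k\|^2\le C\bar w^2/M+o(\bar w^2)$ for $j\ne k$. Now write
$$
\langle u_k,h_j\rangle=\langle Q_j'u_k,h_j\rangle+\langle u_k\mathbf 1_{\partial_j},h_j-Q_j'h_j\rangle+\langle u_k,(h_j-Q_j'h_j)\mathbf 1_{\partial_j^c}\rangle .
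$$
By Cauchy–Schwarz and (A.2), $\limsup\bar w^{-2}\sum_j\mathbb E\|h_j\|^2\le CM^{-1/2}$. Letting $M\to\infty$ proves (3.1).

For an integer $K$, Cauchy–Schwarz and (B.1) give
$$
\frac1n\sum_iO_{jk}(X_i,K)\le\sqrt{N_jN_k}\sum_{a,b}\ \sum_{|a'-a|,|b'-b|\le K}p_{ab}\,p_{a'b'}\le\frac{4(2K+1)^2\operatorname{tr}(Q_jQ_k)}{\sqrt{N_jN_k}} .
$$
Choose $K_n\to\infty$ so slowly that the right side tends to zero and $K_n=o(\min_jN_j)$. When the rates are comparable, the numbers
$$
\gamma_i=\sum_jw_j^{-2}\,\mathbb Eh_j(x_{i,j})^2+\sum_{j\ne k}O_{jk}(X_i,K_n)
$$
have average $\bar\gamma\to0$.

Let $\mathcal G_n$ consist of the $i$ with $\gamma_i\le\bar\gamma^{1/2}$ and $N_j\min(x_{i,j},1-x_{i,j})\ge K_n$ for all $j$. Then $|\mathcal G_n|/n\to1$. At the points in the statement, Proposition A.1 applies with $\nu_j=0$, while $h_j$ and $\bar\varepsilon$ are $o_p(w_j)$. This proves (2.2). ∎

### B.2 Derivatives of the estimators

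From now on the errors are Gaussian. We differentiate the cone projection as in Meyer and Woodroofe (2000).

Let $\hat\Pi_j$ and $\Pi_j$ denote averaging over the blocks of $\hat f_j$ and of $\hat f_j^{or}$. Let $L_j$ be the range of $\hat\Pi_j-P_0$, and let $\Pi$ be the orthogonal projection onto $\mathbb R\mathbf 1\oplus L_1\oplus\cdots\oplus L_d$. This sum is direct by Assumption 2. Writing $J_jy$ for the $L_j$-summand of $\Pi y$, we have
$$
\Pi=P_0+\sum_jJ_j,\qquad\|J_j\|_{op}\le\kappa^{-1/2},\qquad J_j\hat\Pi_k=0\ \ (k\ne j),\qquad\operatorname{tr}J_j=\operatorname{tr}\hat\Pi_j-1 . \tag{B.3}
$$

Small perturbations within $L_j$ keep $\hat f_j$ monotone, so $\hat f_j=J_jY$. The set of $Y$ that produce given block partitions is convex, so its boundary is a null set. Hence $J_j$ is almost surely the Jacobian of the Lipschitz map $\varepsilon\mapsto\hat f_j$. Likewise $\hat f_j^{or}$ has Jacobian $\Pi_j-P_0$.

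Gaussian integration by parts, (A.1), (B.2) and Lemma C.3 bound the expected number of blocks:
$$
\sigma^2\,\mathbb E\operatorname{tr}\hat\Pi_k=n\,\mathbb E\langle\varepsilon,u_k+h_k\rangle\le n\,\mathbb E\langle\varepsilon,u_k\rangle+n\,\mathbb E\langle u_k,h_k\rangle\le Cn^{1/3}. \tag{B.4}
$$

### B.3 Proof that (a) implies (b), and (b) implies (c)

If $w_j\asymp\bar w$, Theorem 3.1 gives (b) with $c_j=0$. This covers comparable rates and every $j$ with $\tau_j>0$. Suppose then that $\tau_j=0$, so that $Q_j=P_j$, and take $c_j=\mathbb Eh_j$. By the Gaussian Poincaré inequality, it suffices to show
$$
\mathbb E\|J_j-\Pi_j+P_0\|_{HS}^2=o(n_j),
$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Multiplying the first identity in (B.3) by $\hat\Pi_j-P_0$ gives $J_j=(\hat\Pi_j-P_0)(I-\sum_{k\ne j}P_j\hat\Pi_kJ_k)$. Therefore
$$
\|J_j-\Pi_j+P_0\|_{HS}\le\|P_j-\hat\Pi_j\|_{HS}+\|P_j-\Pi_j\|_{HS}+C\sum_{k\ne j}\|P_j\hat\Pi_k\|_{HS}.
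$$

The square of the first term counts the ties of $\hat f_j$ between adjacent levels. Each tie forces $|e_j|\ge c/n_j$ at one of the two levels. The expected number of ties is thus at most $Cn_j^3\,\mathbb E\|e_j\|^2\le Cn_j^3n^{-2/3}=o(n_j)$. The second term is handled in the same way.

If $\tau_k<\infty$, then $\|P_j\hat\Pi_k\|_{HS}^2\le\operatorname{tr}(Q_jQ_k)=o(n_j)$. If $\tau_k=\infty$, write
$$
\|P_j\hat\Pi_k\|_{HS}^2=n_j\sum_B\sum_{x\in\mathcal X_j}\frac{p(x\cap B)^2}{p(B)},
$$
where $B$ runs over the blocks of $\hat f_k$.

A block with $p(B)\le1/(MN_k)$ contributes at most $n_jp(B)$. By (B.4), such blocks contribute at most $Cn_j/M$ in expectation. Any other block meets at most $3MN_kp(B)$ bins $b$, so
$$
p(x\cap B)^2/p(B)\le3MN_k\sum_bp(x\cap B\cap b)^2 .
$$
These blocks contribute at most $3MN_jN_k\sum_{a,b}p_{ab}^2=o(n_j)$, by (B.1). Letting $M\to\infty$ proves (b).

Each level lies in $K$ windows. By Cauchy–Schwarz, the expression in (c) is at most
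$$
N_j^{-1}\big\{(N_j+K)Kn\,\mathbb E\|h_j-c_j\|^2\big\}^{1/2}.
$$
So (b) implies (c), with the same $c_j$. ∎

### B.4 Proof that (c) implies (a)

Suppose (a) fails. Pass to a subsequence and a pair $j\ne k$ with $V_{jk}\ge\eta>0$ and $N_k\le N_j$. We show that local averages of $\hat f_k$ have inflated variance. Fix a large integer $M$. Below, $c_\eta>0$ may depend on $\eta$ but not on $M$.

**Step 1: test functions.** For $t=1,\dots,\lceil N_k/M\rceil$, let $T_t=((t-1)M/N_k,\,tM/N_k]$ and define a function of coordinate $k$ by
$$
v_t(x)=\Big(\frac{N_k}{6M}\Big)^{1/2}\Big(1-\frac{N_k}M\operatorname{dist}(x,T_t)\Big)_+ .
$$
It is supported on $I^{3M}_{k,(t-2)M}$, and it satisfies $\|v_t\|\le1$ and $\|P_0v_t\|^2\le6M/N_k\to0$. We write $\operatorname{Av}_t$ for the average over $t$.

Put $\rho_t=\|v_t-\hat\Pi_kv_t\|$. Let $\zeta(x)\in[0,1]$ be the point at which $f_k^*$ is closest to $\hat f_k(x)$. Then $v_t\circ\zeta$ is constant on the blocks of $\hat f_k$, and $|\zeta(x)-x|\le C|e_k(x)|$. At most three of the $v_t$ are nonzero at any point, so
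$$
\sum_t\rho_t^2\le\sum_t\|v_t-v_t\circ\zeta\|^2\le C(N_k/M)^3\|e_k\|^2 .
$$
By (B.2) and $N_k\le Cn^{1/3}$,
$$
\operatorname{Av}_t\mathbb E\rho_t\le C/M. \tag{B.5}
$$

**Step 2: averaging over the blocks of $\hat f_j$.** We claim that
$$
\operatorname{Av}_t\mathbb E\|\hat\Pi_jv_t\|^2\ge c_\eta . \tag{B.6}
$$
For an integer $R\ge1$, call a bin of coordinate $j$ *bad* if it meets a block of $\hat f_j$ of diameter greater than $R/N_j$, and *good* otherwise. On such a block $B$, the mean of $e_j^2$ is at least $cR^2/N_j^2$, and $B$ meets at most $3N_jp(B)$ bins. By (B.2), the expected number of bad bins is at most $CN_j/R^2$.

Let $S_a=N_jN_k\sum_bp_{ab}^2$. Then $S_a\le4N_k/N_j$, and $\sum_aS_a\ge\eta^2N_k/4$ by (B.1). For $R$ large, depending only on $\eta$ and the model,
$$
\mathbb E\sum_{a\text{ good}}S_a\ge\eta^2N_k/8 .
$$

Let $a$ be good, and let $a^+$ be the union of bins $a-R,\dots,a+R$. Then $\hat\Pi_j\mathbf 1_{a^+}\ge\mathbf 1_a$. Since $v_t\ge0$, it follows that $\langle\hat\Pi_jv_t,\mathbf 1_{a^+}\rangle\ge\langle v_t,\mathbf 1_a\rangle$. Apply Cauchy–Schwarz on $a^+$ and sum over $a$ to get
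$$
\|\hat\Pi_jv_t\|^2\ge\frac{N_j}{2(2R+1)^2}\sum_{a\text{ good}}\langle v_t,\mathbf 1_a\rangle^2 .
$$
Also $\sum_t\langle v_t,\mathbf 1_a\rangle^2\ge\frac{N_k}{6M}\sum_bp_{ab}^2$. Hence $\sum_t\mathbb E\|\hat\Pi_jv_t\|^2\ge c_\eta N_k/M$, which is (B.6).

**Step 3: variance inflation.** Let $J_-=\sum_{l\ne k}J_l$ and $\theta_t=\mathbb EJ_-^\top v_t$. Let $\mathcal H$ be the orthogonal product of the $d$ spaces of centered functions of one coordinate, and let $A:\mathcal H\to\mathbb R^n$ be the sum map. Then $\kappa I\le A^\top A\le dI$.

Let $H$ be the inverse of the compression of $A^\top A$ to $L_1\times\cdots\times L_d$, extended by zero on the orthogonal complement. The normal equations give $(J_ly)_{l\le d}=HA^\top y$.

Let $g_t\in\mathcal H$ be $A^\top v_t=((P_l-P_0)v_t)_{l\le d}$ with its $k$th entry replaced by zero. This vector is deterministic, and
$$
\|g_t\|\le\sqrt d,\qquad J_-^\top v_t=AHg_t,\qquad\langle g_t,Hg_t\rangle\ge d^{-1}\|(\hat\Pi_j-P_0)v_t\|^2 .
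$$
Consequently,
$$
\|\theta_t\|\ge\sqrt\kappa\,\|(\mathbb EH)g_t\|\ge\sqrt{\kappa/d}\;\mathbb E\langle g_t,Hg_t\rangle\ge c\,\mathbb E\|\hat\Pi_jv_t\|^2-o(1).
$$
By (B.6) and Jensen's inequality, $\operatorname{Av}_t\|\theta_t\|^2\ge c_\eta$.

By (B.3), $\|\Pi v_t-v_t\|\le\rho_t$ and $\|J_-v_t\|\le C\rho_t$. The latter gives $|\langle v_t,\theta_t\rangle|\le C\,\mathbb E\rho_t$. Since $J_k^\top=\Pi-P_0-J_-^\top$ and $\|\theta_t\|\le C$,
$$
\|\mathbb EJ_k^\top v_t\|^2\ge\|v_t-\theta_t\|^2-C\,\mathbb E\rho_t-o(1)\ge\|v_t\|^2+\|\theta_t\|^2-C\,\mathbb E\rho_t-o(1),
$$
uniformly in $t$.

Put $U_t=\sqrt n\langle v_t,\hat f_k-c_k\rangle$ and $U_t'=\sqrt n\langle v_t,\hat f_k^{or}\rangle$. Projecting $U_t$ onto the linear span of the errors and integrating by parts gives $\operatorname{Var}U_t\ge\sigma^2\|\mathbb EJ_k^\top v_t\|^2$. The Poincaré inequality gives $\operatorname{Var}U_t'\le\sigma^2\|v_t\|^2$. With (B.5),
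$$
\liminf_n\operatorname{Av}_t\,(\operatorname{Var}U_t-\operatorname{Var}U_t')\ge c_\eta-C/M>0 \tag{B.7}
$$
once $M$ is large enough.

**Step 4: conclusion.** Both $U_t$ and $U_t'$ are $C$-Lipschitz functions of $\varepsilon$ in the Euclidean norm. Their centered fourth moments are therefore bounded. Write each variance as half the expected squared difference of two independent copies, and truncate that square at $R^2$. For every $R\ge1$ this gives
$$
|\operatorname{Var}U_t-\operatorname{Var}U_t'|\le C/R^2+CR^2\,d_{BL}(U_t,U_t').
$$
Statement (c) with $K=3M$ implies $\operatorname{Av}_td_{BL}(U_t,U_t')\to0$. Letting $n\to\infty$ and then $R\to\infty$ contradicts (B.7). ∎

## Appendix C. Technical lemmas

Assumption 1 holds throughout. We fix a coordinate, drop its index, write $m=n_j$, and label the levels by $l=1,\dots,m$. The level means $\xi_l$ of the errors are i.i.d. with variance $\sigma^2m/n$. Put $\Delta_l=\min(l,m+1-l)/m$.

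The first lemma is the usual martingale bound; compare Zhang (2002).

**Lemma C.1.** For every $\lambda>0$,
$$
\mathbb Eu(l)^2\le C\Big\{\max_{|i-l|<\lambda m}|f(i/m)-f(l/m)|^2+\frac1{n\lambda}+\frac1{n\Delta_l}\Big\}.
$$
If $f$ is Lipschitz, then $\mathbb Eu(l)^2\le C\{w^2+1/(n\Delta_l)\}$. In that case $\mathbb E\|u\mathbf 1_S\|^2\le Cw^2p(S)+o(w^2)$, uniformly over deterministic sets $S$ of observations.

*Proof.* Let $q=\min(\lceil\lambda m\rceil,m+1-l)$ and $v=l+q-1$. With a bar denoting an average, the min–max formula gives
$$
u(l)\le f(v/m)-f(l/m)+\max_{i\le l}\bar\xi_{[i,v]} .
$$
These averages form a reverse martingale. By Doob's inequality, their maximum has second moment at most $4\sigma^2m/(nq)$, and $m/q\le1/\lambda+1/\Delta_l$. The lower bound is symmetric.

For Lipschitz $f$, take $\lambda=1/N$. The first term then vanishes if $\tau<\infty$ and is $O(w^2)$ otherwise. Finally, $m^{-1}\sum_l1/(n\Delta_l)\le C\log(em)/n=o(w^2)$. ∎

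**Lemma C.2.** For every deterministic $v\in\mathbb R^n$, $\operatorname{Var}\langle v,u\rangle\le C\|v\|^2/n$.

*Proof.* Replacing $v$ by $P_jv$, we may assume that it is a function of the level. Let $v^\sharp(l)$ be the largest average of $|v|$ over an interval of levels containing $l$.

The map $y\mapsto\langle v,\mathrm{Iso}_j\,y\rangle$ is continuous. At every $y$ it agrees with one of finitely many linear maps $\langle\tilde v,y\rangle$, where $\tilde v$ is obtained by averaging $v$ over a partition into intervals. It is therefore Lipschitz in $y_i$ with constant $v_i^\sharp/n$.

The Efron–Stein inequality bounds the variance by $\sigma^2\|v^\sharp\|^2/n$. The Hardy–Littlewood maximal inequality gives $\|v^\sharp\|\le C\|v\|$. ∎

Dai et al. (2020) bound the bias of isotonic regression under subexponential errors by comparison with a linear signal. We use the same comparison, with stationarity in place of Gaussian approximation.

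**Lemma C.3.** Under Assumption 3, $\|\mathbb Eu\|=o(w)$ and $\mathbb E\langle\varepsilon,u\rangle\le Cn^{-2/3}$. If also $f'$ is $s$-Hölder with $0<s\le1$, then $\|\mathbb Eu\|^2\le C\{n^{-2(1+s)/3}+n^{-1}\log n\}$.

*Proof.* **Block lengths.** Extend $\xi$ to an i.i.d. sequence on $\mathbb Z$, and let $c_0=\min f'$. Let $\Lambda_l$ be the supremum of $|I|/m$ over integer intervals $I\ni l$ with $|\bar\xi_I|\ge c_0|I|/(16m)$, and let $\Lambda_l=0$ if there is none. Kolmogorov's inequality on dyadic ranges of $|I|$ gives
$$
\mathbb P(\Lambda_l\ge\lambda)\le C/(n\lambda^3),\qquad\lambda>0. \tag{C.1}
$$
Hence $\mathbb E\Lambda_l^r\le Cn^{-r/3}$ for $1\le r\le2$. Also $\mathbb E\Lambda_l\le Cw$. Indeed, when $\tau<\infty$, the variable $\Lambda_l$ is either zero or at least $1/m$, so $\mathbb E\Lambda_l\le Cm^2/n\le Cw$.

Consider an isotonic regression on any integer interval containing $l$, with noise $\xi$ and signal increments at least $c_0/m$. Suppose the block $B$ containing $l$ has $q\ge2$ points. We claim that
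$$
q\le2m\Lambda_l. \tag{C.2}
$$
By symmetry, assume that $l$ lies in the initial segment $I$ of $B$ with $\lceil q/2\rceil$ points. The data average on $I$ is at least that on $B$, while the signal average is smaller by at least $c_0q/(8m)$. So $|\bar\xi_I|$ or $|\bar\xi_B|$ is at least $c_0q/(16m)$, which proves (C.2).

**Bias.** Fix $l$ and $T>m$. On each of the $T$ integer intervals $J\ni l$ of length $T$, run isotonic regression with noise $\xi$ and with the tangent line of $f^*$ at $l/m$ as signal. Let $\tilde u_J$ be the error at $l$.

Isotonic regression preserves sums and commutes with adding constants. By stationarity, $\sum_J\mathbb E\tilde u_J=0$. All but at most $m$ of these intervals contain $\{1,\dots,m\}$. For the others, $\mathbb E|\tilde u_J|$ is bounded uniformly in $T$ by the argument of Lemma C.1.

Suppose $J\supset\{1,\dots,m\}$ and $2\Lambda_l<\Delta_l$. By (C.2), the blocks of $l$ in the original and in the linear problem lie within distance $2m\Lambda_l$ of $l$, and hence in $\{1,\dots,m\}$. Take the interval from the left end of the first block to the right end of the second. On this interval, the first fitted value is at most its data average and the second is at least its data average. Exchanging the roles of the two problems, we obtain
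$$
|u(l)-\tilde u_J|\le2\Lambda_l\,\omega(2\Lambda_l),
$$
where $\omega$ is the modulus of continuity of $f'$.

On the event $2\Lambda_l\ge\Delta_l$, use Cauchy–Schwarz and the bound of Lemma C.1, which holds for both problems. Averaging over $J$ and letting $T\to\infty$ gives
$$
|\mathbb Eu(l)|\le2\,\mathbb E[\Lambda_l\,\omega(2\Lambda_l)]+C\Big(w^2+\frac1{n\Delta_l}\Big)^{1/2}\min\Big(1,\frac1{n\Delta_l^3}\Big)^{1/2}.
$$
The mean square over $l$ of the last term is at most $Cw^2n^{-1/3}+C\log(em)/n\le C\log(em)/n=o(w^2)$. By (C.1), the first term is at most $C\omega(2\eta)w+C/(n\eta^2)$ for every $\eta>0$, so it is $o(w)$. In the Hölder case it is at most $Cn^{-(1+s)/3}$. This proves both bias bounds.

**The inner product.** The residual $\xi-u$ sums to zero on each block. With $R_l=m^{-1}\sum_{i\le l}(\xi_i-u(i))$, summation by parts gives
$$
\langle\varepsilon,u\rangle=\|u\|^2+\sum_{l<m}R_l\{f((l+1)/m)-f(l/m)\}.
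$$
If $l$ ends its block, then $R_l=0$. Otherwise let $B$ be its block and $I$ the part of $B$ up to $l$. By (C.2),
$$
m|R_l|\le\Big|\sum_I\xi_i\Big|+\Big|\sum_B\xi_i\Big|+Cm\Lambda_l^2 .
$$
Extend $I$ by $m\Lambda_l$ points to the left, to the right, or on both sides. The sum over $I$ is a signed combination of the sums over these three intervals, whose lengths lie in $(m\Lambda_l,4m\Lambda_l]$. By the definition of $\Lambda_l$, each of these sums has absolute value at most $Cm\Lambda_l^2$. The same applies to $B$. Thus $\mathbb E|R_l|\le C\,\mathbb E\Lambda_l^2\le Cn^{-2/3}$, and the claim follows. ∎

**Lemma C.4.** Let $f$ be Lipschitz, and let $Q'$ and $\partial$ be as in Section B.1. For every nondecreasing $g$, the function $e=g-f^*$ satisfies
$$
\|(e-Q'e)\mathbf 1_{\partial^c}\|^2\le\frac CM\big(\|e\|^2+w^2\big).
$$

*Proof.* Only the case $\tau=\infty$ needs proof. Let $\bar g_a$ and $\bar e_a$ denote means over bin $a$. In an interior bin $a$, the oscillations of $g$ on the $M$ cells sum to at most $\bar g_{a+1}-\bar g_{a-1}$. Those of $e$ therefore sum to at most $|\bar e_{a+1}|+|\bar e_{a-1}|+C/N$. Each cell has mass at most $2/(MN)$, so
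$$
\|(e-Q'e)\mathbf 1_a\|^2\le\frac C{MN}\big(\bar e_{a+1}^2+\bar e_{a-1}^2+N^{-2}\big).
$$
Sum over $a$, using $N^{-1}\sum_a\bar e_a^2\le2\|e\|^2$ and $N^{-2}\le Cw^2$. ∎
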